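# Optimal conditional independence testing via weighted partial copulas and multiscale ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *weighted partial copula* measures the dependence between two real variables given a $d$-dimensional covariate. Because it averages over the covariate, one may hope to detect it at the parametric rate. This paper finds the smallest Cramér–von Mises norm at which it can be detected, when the conditional margins are $s$-Hölder in the covariate, $0<s\le1$, and the conditional copula is unrestricted. That norm has exact order
$$n^{-1/2}+n^{-\frac{s}{d+s}-\frac{s}{2d+4s}}.$$
The proof has two parts: (i) a multiscale rank test attains this rate, which is polynomially faster than the rate at which the margins can be estimated; (ii) no test does better, even if one margin is known. With Lipschitz margins, the parametric rate is therefore attainable only for $d=1$. If the conditional margins are also comparable to the unconditional ones, the optimal rate becomes $n^{-1/2}+n^{-2s/(d+s)}$, up to a logarithm when $d=3s$.

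## 1 Introduction

Consider real random variables $Y_1,Y_2$ and a covariate $X\in[0,1]^d$, with continuous conditional distribution functions $F_j(\cdot|x)$. The hypothesis $\mathcal H_0$ that $Y_1$ and $Y_2$ are independent given $X$ states that the conditional copula
$$C(u|x)=\mathbb P\big(F_1(Y_1|x)\le u_1,\ F_2(Y_2|x)\le u_2\mid X=x\big)$$
equals $u_1u_2$ for almost every $x$. Graphical modelling, causal discovery and variable selection all require tests of $\mathcal H_0$. Such tests face two obstacles. Without regularity assumptions, no valid test has power above its level (Shah and Peters, 2020). With such assumptions, conditional laws can still be learned only slowly (Stone, 1982).

Bianchi, Elgui and Portier (2020) proposed to overcome the second obstacle by averaging. Given a weight $w$, they introduced the weighted partial copula and its Cramér–von Mises norm,
$$W(u,t)=\mathbb E\big[(C(u|X)-u_1u_2)\,w(t-X)\big],\qquad \|W\|^2=\int_{[0,1]^2\times\mathbb R^d}W(u,t)^2\,du\,dt. \tag{1}$$
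They showed that $W=0$ characterizes $\mathcal H_0$ if the Fourier transform of $w$ is almost everywhere nonzero. Their motivation was that an integrated criterion may behave parametrically even when its local ingredients do not. For Lipschitz margins, however, their analysis only ensures detection when $\|W\|$ exceeds the estimation error of the margins, which is $n^{-1/(d+2)}$ up to a logarithm. They conjectured that their convergence rate could be improved.

This work answers the question that matters for testing: *how small can $\|W\|$ be and still be detected by some valid test?* For $s$-Hölder margins, the answer is, up to constants,
$$\rho_n=n^{-1/2}+\eta_n,\qquad\text{where}\quad \eta_n=\epsilon_n\,n^{-s/(2d+4s)},\quad \epsilon_n=n^{-s/(d+s)}. \tag{2}$$
Averaging thus gives a polynomial gain in every dimension, and it gives the parametric rate if and only if $d\le\sqrt3\,s$. If the conditional margins have densities comparable to the unconditional ones, the rate improves to $n^{-1/2}+\epsilon_n^2$ and the threshold moves to $d=3s$. The table lists the exponent $a$ of each rate $n^{-a}$ for $s=1$, ignoring logarithms.

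| $d$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Guarantee from Bianchi et al. (2020) | 1/3 | 1/4 | 1/5 | 1/6 | 1/7 |
| Optimal under the same assumptions | 1/2 | 11/24 | 7/20 | 17/60 | 5/21 |
| Optimal with comparable densities | 1/2 | 1/2 | 1/2 | 2/5 | 1/3 |

The two factors of $\eta_n$ have different origins. A cube of side $h$ holds about $nh^d$ observations, and the margins vary by $h^s$ across it. Conditional ranks therefore have resolution $(nh^d)^{-1}+h^s$, which is at best of order $\epsilon_n$.

At this resolution the sample splits into about $n$ groups of bounded mean size. Dependence at a finer scale $\epsilon_n/K$ can be made invisible to all pairs of observations, so that only triples reveal it. A triple in a group is close enough in $X$ with probability about $K^{-2d/s}$. It is close enough in the response with probability about $K^{-2}$. The latter event is not observed, so its probability enters the information squared. Solving $nK^{-4-2d/s}=1$ gives the second factor.

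**Related literature.** Partial copulas were used for testing by Bergsma (2011) and by Petersen and Hansen (2021). Their estimation is studied by Gijbels et al. (2015) and by Portier and Segers (2018). The latter reach the parametric rate for a scalar covariate and a smooth copula that does not depend on it. Bianchi et al. (2023) obtain a null limit for the weighted statistic under high-level conditions on the estimated margins. Cai et al. (2022), Song and Yuan (2026) and Gao et al. (2026) study local power for related tests. Those results concern alternatives approaching the null in a fixed direction, whereas ours are uniform over alternatives.

Minimax rates are known for separation in total variation (Neykov et al., 2021; Kim et al., 2022) and in Wasserstein distance (Neykov et al., 2023). There the joint conditional law is assumed regular, and the rates are nonparametric even for $d=1$. For the expected conditional covariance, the parametric threshold is $d=4s$ (Robins et al., 2009). Our thresholds differ because the unknown margins enter (1) through indicator functions. To our knowledge, neither of our two rates was previously known for (1).

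We borrow several ideas. Products of residuals reduce the bias, as in Shah and Peters (2020). Neykov et al. (2023) combine $U$-statistics across resolutions. The closest source of technique is the work of Diakonikolas, Kane and Nikishkin (2015) on univariate two-sample testing. From it we take intervals cut by sample points, a perturbation that ordered pairs cannot see, and the use of Ramsey's theorem to pass from rank tests to all tests. The new ingredients are the nesting of this perturbation at two scales inside Hölder margins, and the matching multiscale bound on $\|W\|$.

**Outline.** Section 2 constructs the test and Section 3 states the theorems. All proofs are in the appendices.

## 2 The multiscale rank test

### 2.1 Set-up and definitions

We observe $n$ independent copies of $(X,Y_1,Y_2)$, which has a Lebesgue density. A distribution function and its measure share the same symbol. Write $F_j$ for the law of $Y_j$, $F_{j,Q}$ for its law given $X\in Q$, and $F^-$ for a quantile function. The symbol $|x|$ denotes the maximum norm.

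Fix $s\in(0,1]$, $L>0$ and $\kappa>1$. Let $\mathcal P$ be the class of laws satisfying the following conditions.

**(B)** The density of $X$ satisfies $\kappa^{-1}\le f_X\le\kappa$ on $[0,1]^d$.

**(L)** Each $F_j(\cdot|x)$ is continuous, and $\sup_y|F_j(y|x)-F_j(y|x')|\le L|x-x'|^s$ for all $x,x'$ and $j=1,2$.

For $s=1$ these are the assumptions of Bianchi et al. (2020). No smoothness is required of $f_X$ or of the conditional copula.

The weight $w$ belongs to $L^1(\mathbb R^d)\cap L^2(\mathbb R^d)$ and satisfies $\|w\|_2=1$. Put $w_x=w(\cdot-x)$ and $w^\star(x-x')=\langle w_x,w_{x'}\rangle$. The risk of a possibly randomized test $\varphi$ at separation $\rho$ is
$$\mathcal R_n(\varphi,\rho;\mathcal P)=\sup_{P\in\mathcal P:\ \mathcal H_0\text{ holds}}\mathbb E_P\varphi+\sup_{P\in\mathcal P:\ \|W\|\ge\rho}\mathbb E_P(1-\varphi).$$
Constants, including those in $\lesssim$ and $\asymp$, may depend on $d,s,L,\kappa,w$ and on a prescribed risk $\alpha$. All asymptotic statements, including $O_{\mathbb P}$, are uniform over the class considered.

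Let $\mathcal Q_\ell$ be the partition of $[0,1]^d$ into cubes of side $2^{-\ell}$, called cells, and put $e_\ell=2^{-\ell s}$. Let $\ell(e)$ be the least $\ell\ge0$ with $e_\ell\le e$. The ancestor of a cell $Q$ at level $\ell$ is denoted by $Q^{[\ell]}$. By (L),
$$\sup_y|F_j(y|x)-F_{j,Q}(y)|\le Le_\ell\qquad(x\in Q\in\mathcal Q_\ell). \tag{3}$$

### 2.2 Local resampling

Let $m=\lfloor n/7\rfloor$. Split the data into a *test sample* $(X_i,Y_{i1},Y_{i2})_{i\le m}$, a *grid sample* of size $m$, an *anchor sample* of size $m$, and a *reserve* of size $4m$.

Put $J_0=\ell(n^{-2s/(2d+s)})$. Suppose that $X_i$ is the $t$-th test point in its cell of $\mathcal Q_{J_0}$. Let $Y'_{i1}$ be the first response of the $(2t-1)$-th reserve point in that cell, and let $Y'_{i2}$ be the second response of the $2t$-th.

**Lemma 1.** *With probability tending to one, the vectors $(X_i,Y_{i1},Y_{i2},Y'_{i1},Y'_{i2})$ coincide with i.i.d. vectors that are independent of the grid and anchor samples and have the following property. Given $X_i=x\in Q\in\mathcal Q_{J_0}$, the variables $(Y_{i1},Y_{i2})$, $Y'_{i1}$ and $Y'_{i2}$ are independent, and $Y'_{ij}\sim F_{j,Q}$.*

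The analysis uses these i.i.d. versions throughout.

### 2.3 An elementary statistic

A *box* is a set $B=Q\times I_1\times I_2$, where $Q$ is a cell and $I_1,I_2$ are intervals. Define
$$\zeta_i(B)=\mathbf 1_Q(X_i)\prod_{j=1}^2\big\{\mathbf 1_{I_j}(Y_{ij})-\mathbf 1_{I_j}(Y'_{ij})\big\},$$
$$\mu(B)=\int_Q\operatorname{Cov}\big(\mathbf 1_{I_1}(Y_1),\mathbf 1_{I_2}(Y_2)\mid X=x\big)\,w_x\,f_X(x)\,dx\ \in L^2(\mathbb R^d).$$
For a finite list $\mathcal B$ of boxes and a coefficient $c>0$, set
$$\hat T=\frac{c}{m(m-1)}\sum_{i\ne i'}w^\star(X_i-X_{i'})\sum_{B\in\mathcal B}\zeta_i(B)\zeta_{i'}(B),$$
$$\hat S=\max(\hat T,0)^{1/2},\qquad S^2=c\sum_{B\in\mathcal B}\|\mu(B)\|_2^2 .$$
Under $\mathcal H_0$ we have $S=0$.

**Lemma 2.** *Let $\mathcal B$ be a deterministic list whose cells belong to $\mathcal Q_\ell$. Put $\beta_n=n^{-4s/(2d+s)}$ and*
$$\tau^2=m^{-2}\,\mathbb E\Big(c\sum_{B\in\mathcal B}|\zeta_1(B)\zeta_2(B)|\Big)^2 .$$
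*Then $\mathbb E|\hat S-S|\le3\sqrt\tau+4L^2\kappa\,\beta_n\,2^{-\ell d}\sqrt{c\,|\mathcal B|}$.*

### 2.4 The test statistic

A *grid* is a finite subset of $[-\infty,\infty)$ containing $-\infty$. It cuts the real line into left-open intervals, called its *windows*. Set
$$J=\ell(\epsilon_n\log n),\qquad J_1=\ell(\epsilon_n),\qquad J_2=\ell(\eta_n),$$
so that $J<J_1<J_2$ for large $n$. The following grids are built from the grid sample.

- For $Q\in\mathcal Q_\ell$ with $0\le\ell\le J$, take the $j$-th responses of the points falling in $Q$. The grid $\mathcal Z_{j,Q}$ consists of $-\infty$ and their empirical quantiles of orders $a/k_\ell$, for $1\le a<k_\ell=\lceil1/e_\ell\rceil$. If $\ell\ge1$, put $\mathcal G_{j,Q}=\mathcal Z_{j,Q}\cup\mathcal Z_{j,Q^{[\ell-1]}}$.
- For $Q\in\mathcal Q_{J_2}$, put $\mathcal Z_{j,Q}=\mathcal Z_{j,Q^{[J]}}$. Form $\mathcal G_{j,Q}$ by adding to this grid the $j$-th responses of all points falling in $Q^{[J_1]}$.

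For $\ell\in\{1,\dots,J\}\cup\{J_2\}$, let $\hat S_{\ell,1}$ be the elementary statistic with coefficient $2^{\ell d}e_{\ell\wedge J}^2$ and boxes
$$Q\times I\times(-\infty,z],\qquad Q\in\mathcal Q_\ell,\quad I\text{ a window of }\mathcal G_{1,Q},\quad z\in\mathcal G_{2,Q}.$$

One more statistic looks inside the smallest windows. For an anchor observation with covariate in $Q\in\mathcal Q_{J_2}$ and first response $y$, let $\underline y$ be the largest point of $\mathcal G_{1,Q}$ strictly below $y$. This observation contributes the boxes
$$Q\times(\underline y,y]\times(-\infty,z],\qquad z\in\mathcal Z_{2,Q}.$$
Let $\hat S_{*,1}$ be the elementary statistic for the list of all these boxes, with coefficient $2^{2J_2d}e_J/m$. Its terms compare two test points with an anchor, which is how triples enter the test.

Define $\hat S_{\ell,2}$ and $\hat S_{*,2}$ by exchanging the two responses. The test statistic is
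$$\hat S_n=\sum_{j=1}^2\Big\{\sum_{\ell=1}^J\hat S_{\ell,j}+(\log n)^2\,\hat S_{J_2,j}+\hat S_{*,j}\Big\}. \tag{4}$$
If a cell has too few observations for the construction, set $\hat S_n=0$.

*Remark 1.* The statistic depends on each response only through its ranks. It never computes pseudo-observations $\hat F_j(Y_{ij}|X_i)$. The analysis needs the conditional mass of each window to have the right order, but it does not need accurate estimates of the conditional quantiles.

## 3 Main results

### 3.1 The optimal separation rate

Recall the rate $\rho_n$ defined in (2). The first theorem shows that the statistic (4) attains it.

**Theorem 3.** *There is a constant $M$ such that, uniformly over $\mathcal P$,*
$$\|W\|\le M\hat S_n+O_{\mathbb P}(\rho_n).$$
*Under $\mathcal H_0$, moreover, $\hat S_n=O_{\mathbb P}(\rho_n)$. Hence for every $\alpha\in(0,1)$ there are constants $M_1,M_2$ such that, for all large $n$,*
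$$\mathcal R_n\big(\mathbf 1\{\hat S_n>M_1\rho_n\},\,M_2\rho_n;\,\mathcal P\big)\le\alpha .$$

The second theorem shows that this rate cannot be improved, whether or not the test uses ranks.

**Theorem 4.** *For every $\alpha\in(0,1)$ there is $c>0$ such that, for all large $n$, every test satisfies $\mathcal R_n(\varphi,c\rho_n;\mathcal P)>\alpha$. This remains true if $\mathcal P$ is restricted to laws under which $(X,Y_2)$ is uniform on $[0,1]^{d+1}$.*

*Remark 2.* The inequality $\eta_n\le n^{-1/2}$ amounts to $s(3d+5s)\ge(d+s)(d+2s)$, that is, to $d^2\le3s^2$. The two bounds match without logarithmic factors, including at this threshold.

*Remark 3.* Knowing the law of $Y_2$ given $X$ allows exact calibration of a test (Candès et al., 2018). By Theorem 4, it does not improve the rate. Neither does the choice of a different fixed weight $w$.

### 3.2 Margins with comparable densities

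The laws used for Theorem 4 have conditional margins whose supports change with $x$. The next condition excludes this behaviour.

**(R)** For all $x$, all intervals $I$ and $j=1,2$, we have $\kappa^{-1}F_j(I)\le F_j(I|x)\le\kappa F_j(I)$.

Let $\mathcal P^R$ be the subclass of $\mathcal P$ satisfying (R), and put
$$\rho_n^R=n^{-1/2}+n^{-2s/(d+s)}.$$
A simpler statistic now suffices. Take $J=\ell(\rho_n^R)$, compute every grid $\mathcal Z_{j,Q}$ from the whole grid sample, and put $\hat S_n^R=\sum_{j=1}^2\sum_{\ell=1}^J\hat S_{\ell,j}$.

**Theorem 5.** *The conclusions of Theorem 3 hold for $\hat S_n^R$ over $\mathcal P^R$, with $\rho_n$ replaced by $\rho_n^R$ if $d\ne3s$ and by $\rho_n^R\log n$ if $d=3s$. The conclusions of Theorem 4 hold over $\mathcal P^R$ with $\rho_n$ replaced by $\rho_n^R$.*

*Remark 4.* In this lower bound, the conditional marginal densities on $[0,1]$ are affine in $y$ and $s$-Hölder in $x$. Assuming further smoothness of the margins in $y$ therefore cannot improve the rate $\rho_n^R$.

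## Conclusion

We have determined the detection boundary of the weighted partial copula in every dimension, under the assumptions with which it was introduced. Testing is always polynomially easier than estimating the margins, but averaging removes the effect of the dimension only when $d\le\sqrt3\,s$.

Some questions remain open. Our critical values depend on the constants of the model, and we have not justified a bootstrap calibration. Theorem 5 leaves a logarithmic gap at $d=3s$, and smoothness $s>1$ is not treated.

## A Proofs of the lemmas of Section 2

### A.1 Proof of Lemma 1

Extend the reserve to an infinite i.i.d. sequence and apply the same assignment rule. The responses at successive visits to a cell $Q$ are i.i.d. with the law of $(Y_1,Y_2)$ given $X\in Q$, and they are independent across cells. No reserve point is used twice. Hence, given the test sample, all the $Y'_{ij}$ are independent with the stated laws.

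Let $p_Q=\mathbb P(X\in Q)$. There are $O(n)$ cells in $\mathcal Q_{J_0}$, and $mp_Q\gtrsim n^{s/(2d+s)}$ for each of them. By Chernoff's inequality, with probability tending to one, every cell contains at most $3mp_Q/2$ test points and at least $3mp_Q$ of the first $4m$ reserve points. On that event the extension is not used. ∎

### A.2 Proof of Lemma 2

Consider the vectors $\xi_i=(\sqrt c\,\zeta_i(B)w_{X_i})_{B\in\mathcal B}$ in a Hilbert sum of copies of $L^2(\mathbb R^d)$. Then $\hat T$ is the $U$-statistic with kernel $\langle\xi_1,\xi_2\rangle$ and mean $T=\|\mathbb E\xi_1\|^2$.

Let $Q'(x)$ be the cell of $\mathcal Q_{J_0}$ containing $x$. Lemma 1 gives
$$\mathbb E[\zeta_1(B)w_{X_1}]-\mu(B)=\int_Q\prod_{j=1}^2\big\{F_j(I_j|x)-F_{j,Q'(x)}(I_j)\big\}\,w_xf_X(x)\,dx .$$
By (3), this has norm at most $4L^2\kappa\beta_n2^{-\ell d}$. So $|\sqrt T-S|$ is at most the second term in the lemma.

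The operator $\Sigma=\mathbb E(\xi_1\otimes\xi_1)$ has squared Hilbert–Schmidt norm $\mathbb E\langle\xi_1,\xi_2\rangle^2\le m^2\tau^2$. Therefore $\mathbb E\langle\xi_1,\mathbb E\xi_1\rangle^2\le m\tau T$. The variance formula for $U$-statistics yields
$$\operatorname{Var}\hat T\le\frac4m\mathbb E\langle\xi_1,\mathbb E\xi_1\rangle^2+\frac{2}{m(m-1)}\mathbb E\langle\xi_1,\xi_2\rangle^2\le4\tau T+4\tau^2 .$$
If $T>\tau$, use $|\hat S-\sqrt T|\le|\hat T-T|/\sqrt T$. Otherwise use $|\hat S-\sqrt T|\le|\hat T-T|^{1/2}$. In both cases $\mathbb E|\hat S-\sqrt T|\le3\sqrt\tau$. ∎

## B Proof of Theorem 3

**Notation.** Write $\epsilon=\epsilon_n$, $\eta=\eta_n$ and $p=2^{-J_2d}\asymp\eta^{d/s}$. The definitions give
$$n\epsilon^{1+d/s}=1,\qquad np\epsilon\asymp n^{-d/(2d+4s)},\qquad n^{-3}p^{-2}\epsilon^2\asymp\eta^4. \tag{5}$$
Let $S_{\ell,j}$, $S_{*,j}$ and $S_n$ be obtained by replacing each elementary statistic $\hat S$ by its counterpart $S$. These quantities depend on the grid and anchor samples, and they vanish under $\mathcal H_0$. By symmetry, we write the estimates for $j=1$ only.

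Put $\Delta(u|x)=C(u|x)-u_1u_2$, which is $2$-Lipschitz in each coordinate of $u$. Define
$$D_Q(y_1,y_2)=\mu\big(Q\times(-\infty,y_1]\times(-\infty,y_2]\big)=\int_Q\Delta\big(F_1(y_1|x),F_2(y_2|x)\mid x\big)\,w_xf_X(x)\,dx. \tag{6}$$
Note that $W(u,\cdot)=\int\Delta(u|x)w_xf_X(x)\,dx$. Functions of $u$ with values in $L^2(\mathbb R^d)$ carry the norm in (1).

**Preliminary results.**

**Fact 1.** *On an event $\mathcal E$ of probability tending to one, determined by the grid sample, the following hold for $j=1,2$.*

*(a) For $\ell\le J$ and $Q\in\mathcal Q_\ell$, every window of $\mathcal Z_{j,Q}$ has $F_{j,Q}$-mass in $[e_\ell/4,2e_\ell]$.*

*(b) Every $Q\in\mathcal Q_{J_1}$ contains $\asymp1/\epsilon$ points of the grid sample. Any interval of $F_{j,Q}$-mass at most $\epsilon(\log n)^{3/2}$ contains at most $(\log n)^2$ of their $j$-th responses.*

*Further, for $Q\in\mathcal Q_{J_2}$ and a window $I$ of $\mathcal G_{1,Q}$, put $\lambda_{Q,I}=F_{1,Q^{[J_1]}}(I)+\epsilon$. Then*
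$$p\sum_{Q\in\mathcal Q_{J_2}}\sum_I\lambda_{Q,I}^4=O_{\mathbb P}(\epsilon^3). \tag{7}$$

*Proof.* By Chernoff's inequality, with probability tending to one, the number $N_Q$ of grid observations in each cell of level at most $J_1$ is within a factor two of its mean. Given which observations fall in $Q$, their responses transformed by $F_{j,Q}$ are i.i.d. uniform.

A window in (a) spans $N_Q/k_\ell+O(1)$ uniform spacings, so its mass is distributed as a uniform order statistic of that rank. By the binomial Chernoff bound, this mass leaves $[1/(2k_\ell),2/k_\ell]$ with probability at most $2\exp(-c'N_Q/k_\ell)$ for some $c'>0$. Here
$$N_Q/k_\ell\gtrsim ne_J^{1+d/s}\gtrsim(\log n)^2.$$
A union bound over $O(n)$ windows proves (a).

For (b), cover $[0,1]$ by intervals of length $2\epsilon(\log n)^{3/2}$, consecutive ones overlapping by half. Each receives on average $O((\log n)^{3/2})$ transformed responses. Chernoff's inequality and a union bound prove the claim.

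Finally, the fourth powers of the spacings of $N$ uniform points have expected sum at most $24N^{-3}$. Adding cut points can only decrease this sum. Each $\mathcal G_{1,Q}$ has $O(1/\epsilon)$ windows when the counts $N_Q$ are as above. Restricted to that event, $\sum_I\lambda_{Q,I}^4$ thus has expectation $O(\epsilon^3)$. Averaging over $Q$ and applying Markov's inequality gives (7). ∎

**Fact 2.** *Let $\ell\in\{1,\dots,J\}\cup\{J_2\}$. For $Q\in\mathcal Q_\ell$, let $a_Q,b_Q:(0,1)\to\mathcal G_{1,Q}$ and $z_Q:(0,1)\to\mathcal G_{2,Q}$ be measurable. Suppose that the level sets of $a_Q$ and $z_Q$ have measure at most $Me_{\ell\wedge J}$. Suppose also that, for every $v$, at most $t$ windows of $\mathcal G_{1,Q}$ lie between $a_Q(v)$ and $b_Q(v)$. Then*
$$\Big\|\sum_Q\big\{D_Q(a_Q(u_1),z_Q(u_2))-D_Q(b_Q(u_1),z_Q(u_2))\big\}\Big\|\le\sqrt2\,Mt\,S_{\ell,1}.$$

*Proof.* Up to sign, the term indexed by $Q$ is a sum of at most $t$ vectors $\mu(Q\times I\times(-\infty,z])$. A given window $I$ can occur only if $a_Q(u_1)$ is one of $2t$ grid points. A given pair $(I,z)$ therefore occurs on a set of $u$ of measure at most $2tM^2e_{\ell\wedge J}^2$. By the Cauchy–Schwarz inequality, the squared norm of this term is at most
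$$2t^2M^2e_{\ell\wedge J}^2\sum_{I,z}\|\mu(Q\times I\times(-\infty,z])\|_2^2.$$
Apply the same inequality to the sum over the $2^{\ell d}$ cells. ∎

**End of the proof.** We work on $\mathcal E$. Steps 1 and 2 show that $\hat S_n-S_n=O_{\mathbb P}(\rho_n)$. Steps 3 and 4 bound $\|W\|$ in terms of $S_n$.

*Step 1: the grid statistics.* Condition on the grid sample. Let $\chi_i(Q,I)$ indicate that $X_i\in Q$ and that at least one of $Y_{i1},Y'_{i1}$ lies in $I$. Put $e=e_{\ell\wedge J}$.

Every window $I$ of $\mathcal G_{1,Q}$ lies in a window of $\mathcal Z_{1,Q}$. Fact 1(a), inequality (3) and $e_{J_0}\le\epsilon$ therefore give
$$\mathbb E\chi_i(Q,I)\lesssim2^{-\ell d}e. \tag{8}$$
Let $g$ be the largest size of the grids $\mathcal G_{j,Q}$ at level $\ell$. Then
$$\sum_B|\zeta_1(B)\zeta_2(B)|\le g\sum_{Q,I}\chi_1(Q,I)\chi_2(Q,I).$$
At most two pairs $(Q,I)$ have $\chi_1(Q,I)=1$. By (8), the sum on the right has second moment $O(2^{-\ell d}e)$. In Lemma 2 we thus have
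$$\tau^2\lesssim n^{-2}2^{\ell d}e^3(ge)^2,$$
and the bias term is $O(\beta_n\,ge)$.

For $\ell\le J$ we have $ge\lesssim1$, so
$$\mathbb E|\hat S_{\ell,1}-S_{\ell,1}|\lesssim n^{-1/2}2^{\ell(d-3s)/4}+\beta_n. \tag{9}$$
If $d<3s$, the first terms sum to $O(n^{-1/2})$. Otherwise, since $2^J\lesssim n^{1/(d+s)}$, their sum is $O(n^{-1/4}\epsilon\log n)$. This is $o(\eta)$, because $s/(2d+4s)<1/4$.

For $\ell=J_2$ we have $ge\lesssim\log n$. By (5),
$$\tau^2\lesssim n^{-2}p^{-1}\epsilon^3(\log n)^5\asymp\eta^4\,n^{-d/(2d+4s)}(\log n)^5 ,$$
so $(\log n)^2\sqrt\tau=o(\eta)$. All the bias terms together contribute $O(\beta_n(\log n)^3)=o(\epsilon^2)$ to (4).

*Step 2: the anchor statistic.* Let $\nu_{Q,I}$ count the anchors whose covariate is in $Q\in\mathcal Q_{J_2}$ and whose first response is in the window $I$ of $\mathcal G_{1,Q}$. Each interval $(\underline y,y]$ lies in one window, and $|\mathcal Z_{2,Q}|\lesssim1/e_J$. For the anchor list, this gives
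$$c\sum_B|\zeta_1(B)\zeta_2(B)|\lesssim\frac1{mp^2}\sum_{Q,I}\nu_{Q,I}\,\chi_1(Q,I)\chi_2(Q,I).$$
At most two terms are nonzero, and $\mathbb E\chi_i(Q,I)\lesssim p\lambda_{Q,I}$ by (3). Given the grid and anchor samples, we obtain
$$\tau^2\lesssim m^{-4}p^{-2}\sum_{Q,I}\nu_{Q,I}^2\lambda_{Q,I}^2 .$$

Given the grid sample, $\nu_{Q,I}$ is binomial with mean $O(mp\lambda_{Q,I})$. Since $\lambda_{Q,I}\ge\epsilon$ and $mp\epsilon\lesssim1$, its second moment is $O(mp\lambda_{Q,I}^2/\epsilon)$. By (7) and (5),
$$\mathbb E[\tau^2\mid\text{grid sample}]\lesssim m^{-3}p^{-2}\epsilon^{-1}\cdot p\sum_{Q,I}\lambda_{Q,I}^4=O_{\mathbb P}(\eta^4).$$
The list has $O(m/e_J)$ boxes, so the bias term is $O(\beta_n)$. Lemma 2, Step 1 and Markov's inequality now give
$$\hat S_n-S_n=O_{\mathbb P}(\rho_n). \tag{10}$$

We also compare $S_{*,1}$ with its value averaged over the anchors. Since $\|\mu(B)\|_2\le\kappa p$, the quantity $S_{*,1}^2$ is, given the grid sample, an average of $m$ i.i.d. nonnegative variables bounded by a constant. Its conditional mean is
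$$\bar S_1^2=p^{-2}e_J\sum_{Q\in\mathcal Q_{J_2}}\mathbb P(X\in Q)\sum_{z\in\mathcal Z_{2,Q}}\int\|D_Q(y,z)-D_Q(\underline y,z)\|_2^2\,F_{1,Q}(dy), \tag{11}$$
and its conditional variance is $O(\bar S_1^2/m)$. When $\bar S_1>0$, we have $|S_{*,1}-\bar S_1|\le|S_{*,1}^2-\bar S_1^2|/\bar S_1$. When $\bar S_1=0$, both quantities vanish. Hence
$$S_{*,1}-\bar S_1=O_{\mathbb P}(n^{-1/2}). \tag{12}$$

*Step 3: chaining down to level $J$.* For $Q\in\mathcal Q_\ell$ with $\ell\le J$, and $v\in(0,1)$, let $q_{j,Q}(v)$ be the largest $z\in\mathcal Z_{j,Q}$ with $F_{j,Q}(z)<v$. By Fact 1(a), its level sets have length at most $2e_\ell$, and
$$|F_j(q_{j,Q}(v)|x)-v|\lesssim e_\ell\qquad(x\in Q). \tag{13}$$
Define
$$W_\ell(u)=\sum_{Q\in\mathcal Q_\ell}D_Q\big(q_{1,Q}(u_1),q_{2,Q}(u_2)\big).$$
The grids at level $0$ equal $\{-\infty\}$, so $W_0=0$.

Let $Q\in\mathcal Q_\ell$ have parent $Q^+$. By (13) and (3), the interval between $q_{j,Q}(v)$ and $q_{j,Q^+}(v)$ has mass $O(e_\ell)$ under both $F_{j,Q}$ and $F_{j,Q^+}$. The lower bound in Fact 1(a) shows that it contains $O(1)$ points of $\mathcal G_{j,Q}$.

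Now $D_{Q^+}$ is the sum of the $D_Q$ over the children of $Q^+$. We can therefore pass from $W_{\ell-1}$ to $W_\ell$ by changing one coordinate at a time in each $D_Q$. Fact 2 and its symmetric version give $\|W_\ell-W_{\ell-1}\|\lesssim S_{\ell,1}+S_{\ell,2}$. Summing,
$$\|W_J\|\lesssim\sum_{\ell=1}^J(S_{\ell,1}+S_{\ell,2}). \tag{14}$$

*Step 4: below level $J$.* For $Q\in\mathcal Q_{J_2}$, abbreviate $y_j=F_{j,Q}^-(u_j)$ and $a_j=q_{j,Q^{[J]}}(u_j)$. Then $W_J=\sum_QD_Q(a_1,a_2)$. By (3), (6) and the Lipschitz property of $\Delta$,
$$\Big\|W-\sum_QD_Q(y_1,y_2)\Big\|\lesssim\eta .$$
Let $I_j$ be the interval between $a_j$ and $y_j$. We have
$$\begin{aligned}D_Q(y_1,y_2)-D_Q(a_1,a_2)={}&\{D_Q(y_1,a_2)-D_Q(a_1,a_2)\}\\&+\{D_Q(a_1,y_2)-D_Q(a_1,a_2)\}\pm\mu(Q\times I_1\times I_2).\end{aligned} \tag{15}$$

Consider the last term first. The variables $U_j=F_j(Y_j|X)$ are uniform given $X$. There is $\delta\asymp e_J$ such that $X\in Q$ and $Y_j\in I_j$ imply $|U_j-u_j|\le\delta$. Hence
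$$\sum_Q\|\mu(Q\times I_1\times I_2)\|_2\le\mathbb P(|U-u|\le\delta)+4\delta^2.$$
This probability is at most $2\delta$, and its integral over $u$ is at most $4\delta^2$. The last term of (15), summed over $Q$, thus has norm $O(\delta^{3/2})=O((\epsilon\log n)^{3/2})=o(\eta)$.

Split the first difference in (15) at $\underline y_1$. The interval $I_1$ has mass $O(e_J)$ under both $F_{1,Q^{[J]}}$ and $F_{1,Q^{[J_1]}}$. By Fact 1(a) and (b), only $O((\log n)^2)$ windows separate $a_1$ from $\underline y_1$. Fact 2 gives
$$\Big\|\sum_Q\{D_Q(\underline y_1,a_2)-D_Q(a_1,a_2)\}\Big\|\lesssim(\log n)^2S_{J_2,1}.$$
When $u$ is uniform on the square, $y_1$ has law $F_{1,Q}$. Independently, $a_2$ takes each value in $\mathcal Z_{2,Q}$ with probability at most $2e_J$. The Cauchy–Schwarz inequality over the $1/p$ cells, together with (B) and (11), yields
$$\Big\|\sum_Q\{D_Q(y_1,a_2)-D_Q(\underline y_1,a_2)\}\Big\|^2\le2\kappa\,\bar S_1^2 .$$
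The second difference in (15) is treated symmetrically.

Combining these bounds with (12) and (14) gives $\|W\|\le MS_n+O_{\mathbb P}(\rho_n)$. Since $S_n=0$ under $\mathcal H_0$, equation (10) proves the first two assertions of the theorem. For the third, choose $M_1$ so that the type I error is at most $\alpha/2$. Then choose $M_2$ so that the remainder in the first assertion reaches $(M_2-MM_1)\rho_n$ with probability at most $\alpha/2$. ∎

## C Proof of Theorem 4

**Notation.** Let $\psi(x)=\min\{1,4\operatorname{dist}(x,\partial[0,1]^d)\}$ on the unit cube, extended periodically. It is $4$-Lipschitz and equals one exactly on $[1/4,3/4]^d$ and its translates. On $[0,1]$, put $\omega(y)=\operatorname{sign}(1/2-y)$, with primitive $\Omega(y)=\min(y,1-y)$. Here a *rank test* is one that uses $Y_{11},\dots,Y_{n1}$ only through their ordering. It may use the rest of the data freely.

**Auxiliary results.** We use Ramsey's (1930) theorem: if the $n$-element subsets of $\mathbb N$ are given finitely many colours, then some infinite set has all its $n$-element subsets of one colour. The next fact adapts the reduction of Diakonikolas et al. (2015).

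**Fact 3.** *Let $P_0,P_1$ have densities that vanish for $y_1$ outside a bounded subset of $[0,\infty)$ and are constant in $y_1$ on each interval $[k,k+1)$, $k\in\mathbb N$. For any test $\varphi$ and any $\delta>0$, there are a strictly increasing, piecewise affine map $H$ and a rank test $\varphi'$ such that*
$$|\mathbb E_{P_\theta^H}\varphi-\mathbb E_{P_\theta}\varphi'|\le\delta\qquad(\theta=0,1).$$
*Here $P_\theta^H$ is the law of $(X,H(Y_1),Y_2)$ under $P_\theta$.*

*Proof.* For $T=\{t_1<\dots<t_n\}\subset\mathbb N$ and a vector of ranks $\pi$, define the rank test
$$\varphi_T\big(\pi,(x_i,y_{i2})_i\big)=\int_{[0,1]^n}\varphi\big((x_i,t_{\pi(i)}+v_i,y_{i2})_i\big)\,dv .$$
For a vector $k$ of integers, let $\Gamma_T(\theta,k,\pi)$ be the $P_\theta$-expectation of this function, with $\pi$ held fixed, given that $\lfloor Y_{i1}\rfloor=k_i$ for all $i$. Only finitely many $k$ have positive probability, so $\Gamma_T$ is a finite vector with entries in $[0,1]$.

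Colour $T$ by rounding these entries down to multiples of $\delta/2$. Ramsey's theorem provides integers $h_0<h_1<\cdots$ such that, for any two $n$-element subsets of them, the corresponding entries differ by at most $\delta/2$. Fix one such subset $T_0$ and let $\varphi'=\varphi_{T_0}$.

Choose an integer $N$ so large that the $\lfloor NY_{i1}\rfloor$ are distinct with probability at least $1-\delta/2$ under both laws. Set
$$H(y)=h_{\lfloor Ny\rfloor}+Ny-\lfloor Ny\rfloor.$$
Condition on distinct values of the $\lfloor NY_{i1}\rfloor$. These values determine $k$, $\pi$ and $T=\{h_{\lfloor NY_{i1}\rfloor}:i\le n\}$. The fractional parts of the $NY_{i1}$ are then i.i.d. uniform and independent of $(X_i,Y_{i2})_i$, whose conditional law depends only on $\theta$ and $k$. So $\varphi$, applied to the transformed sample, has conditional mean $\Gamma_T(\theta,k,\pi)$, while $\varphi'$ has conditional mean $\Gamma_{T_0}(\theta,k,\pi)$. The claim follows. ∎

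The transformation $H$ preserves the existence of a density, conditions (B) and (L), and the conditional copula.

**Fact 4.** *Let $g_n$ be uniformly bounded functions, each the restriction to $[0,1]^d$ of a function with period $1/N_n$ in every coordinate, where the integers $N_n$ tend to infinity. If $\int g_n\to c>0$, then*
$$\liminf_n\|w*g_n\|_2\ge c\,\|w*\mathbf 1_{[0,1]^d}\|_2>0.$$

*Proof.* Testing against continuous functions shows that $g_n\to c\mathbf 1_{[0,1]^d}$ weakly in $L^2$. Convolution with $w$ is a bounded operator, and the norm is weakly lower semicontinuous. The limit is nonzero because the Fourier transform of $\mathbf 1_{[0,1]^d}$ is nonzero almost everywhere. ∎

**End of the proof.** It suffices to prove the bound separately for $n^{-1/2}$ and for $\eta_n$.

For $n^{-1/2}$, compare the uniform density on $[0,1]^{d+2}$ with $1+\theta(1-2y_1)(1-2y_2)$. The latter has $\|W\|\asymp\theta$, and the Kullback–Leibler divergence between the samples is at most $n\theta^2/9$. Take $\theta$ to be a small multiple of $n^{-1/2}$ and apply Pinsker's inequality.

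*Step 1: construction.* For a large constant $\gamma$, put
$$N_1=\lceil n^{1/(d+s)}\rceil,\quad N_2=\lceil\gamma n^{1/(2d+4s)}\rceil,\quad A=\lceil8N_1^s/L\rceil,\quad K=\lceil N_2^s\rceil .$$
Divide the unit cube into *coarse* cubes of side $1/N_1$ and into *fine* cubes of side $1/(N_1N_2)$. Number each family by positive integers. Let $\psi_1(x)=\psi(N_1x)$, $\psi_2(x)=\psi(N_1N_2x)$ and $g=\mathbf 1\{\psi_1=\psi_2=1\}$.

Let $X$ be uniform. Given $X=x$, draw the following variables independently:

- $a$ uniform on $\{1,\dots,A\}$, $b$ uniform on $\{1,\dots,K\}$, and $V$ uniform on $[0,1)$;
- $R$, equal to the number of the coarse cube containing $x$ with probability $\psi_1(x)$, and to $0$ otherwise;
- $R'$, equal to the number of the fine cube containing $x$ with probability $\psi_2(x)$, and to $0$ otherwise.

List all possible quadruples $(a,R,b,R')$ in lexicographic order, and set
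$$Y_1=4\,\{\text{position of }(a,R,b,R')+V\}.$$
Let $\phi$ equal $-1$ on $[1/4,3/4)$ and $1$ elsewhere on $[0,1)$. Then
$$\int_0^1\phi(v)\,dv=\int_0^1v\phi(v)\,dv=0. \tag{16}$$
Under $P_\theta$, for $\theta\in\{0,1\}$, give $Y_2$ the density $1+\theta g(X)\phi(V)\omega(y)$ on $[0,1]$, conditionally on all the preceding variables.

Both laws satisfy the hypothesis of Fact 3, and under both $(X,Y_2)$ is uniform. The law $P_0$ satisfies $\mathcal H_0$.

*Step 2: regularity and separation.* Since $\psi_1$ vanishes on the boundaries of the coarse cubes, the laws of $R$ at $x$ and at $x'$ differ in total variation by at most
$$\min(1,4N_1|x-x'|)\le4N_1^s|x-x'|^s.$$
The same bound holds for $R'$ with $N_1N_2$ in place of $N_1$.

If $y$ corresponds to $(a_0,r_0,b_0,r'_0,v_0)$, then, writing $\mathbb P_x$ for probability given $X=x$,
$$F_1(y|x)=\frac{a_0-1}A+\frac1A\Big[\mathbb P_x(R<r_0)+\mathbb P_x(R=r_0)\,\frac{b_0-1+t(x)}K\Big],$$
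where $t(x)=\mathbb P_x(R'<r'_0)+v_0\mathbb P_x(R'=r'_0)$. For fixed $t(x)$, the bracket is the expectation of a $[0,1]$-valued function of $R$. Likewise, $t(x)$ is the expectation of a $[0,1]$-valued function of $R'$. Therefore
$$|F_1(y|x)-F_1(y|x')|\le\Big(\frac{4N_1^s}A+\frac{4(N_1N_2)^s}{AK}\Big)|x-x'|^s\le L|x-x'|^s ,$$
and $P_0,P_1\in\mathcal P$.

When $g(x)=1$, the labels $R,R'$ are deterministic, so $F_1(Y_1|x)=\{(a-1)K+b-1+V\}/(AK)$. Let $\Phi$ be the $1$-periodic extension of $v\mapsto\int_0^v\phi$. Under $P_1$,
$$\Delta(u|x)=g(x)\,(AK)^{-1}\,\Phi(AKu_1)\,\Omega(u_2).$$
The function $g$ has period $1/N_1$, and $\int g\to4^{-d}$. Fact 4 gives $\|W\|\gtrsim(AK)^{-1}\gtrsim\gamma^{-s}\eta_n$ for large $n$.

*Step 3: the information in the ranks.* Let $\mathcal F_0$ be generated by $(X_i,a_i,R_i)_{i\le n}$, and let $\mathcal F$ also contain the ordering of the $Y_{i1}$. These variables have the same law under $P_0$ and $P_1$. Every rank test is a function of them and of the $Y_{i2}$.

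A *group* is the set of indices having a given value of $(a_i,R_i)$. Given $\mathcal F_0$, the ordering of the sample is equivalent to the orderings within groups. Different groups therefore remain independent given $\mathcal F$. The conditional density of $(Y_{i2})_i$ given $\mathcal F$ is $1$ under $P_0$. Under $P_1$ it is $\prod_G\Lambda_G$, where
$$\Lambda_G\big((y_i)_{i\in G}\big)=\mathbb E\Big[\prod_{i\in G}\{1+g(X_i)\phi(V_i)\omega(y_i)\}\,\Big|\,\mathcal F\Big].$$
If the group has $R=0$, then $g$ vanishes on it and $\Lambda_G=1$. Fix a group with $R\ne0$, and let $\nu$ be its size.

Condition additionally on all the $(b_i,R'_i)$. Their values divide $G$ into *bins*. The $V_i$ in different bins are independent, and within a bin they are uniform variables conditioned on their order.

By (16), a bin with one point contributes a factor $1$ to the expectation. So does a bin with two points, because
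$$\mathbb E\big[(1+t_1\phi(V_1))(1+t_2\phi(V_2))\mid V_1<V_2\big]=1+2t_1\!\int(1-v)\phi+2t_2\!\int v\phi+t_1t_2\Big(\int\phi\Big)^2=1.$$
A bin with $R'=0$ also contributes $1$. The product defining $\Lambda_G$ lies in $[0,2^\nu]$, so
$$|\Lambda_G-1|\le2^\nu\sum_{\{i,j,k\}}\mathbb P(b_i=b_j=b_k\mid\mathcal F), \tag{17}$$
where the sum runs over the triples in $G$ whose covariates lie in a single fine cube.

We claim that each probability in (17) is at most $(4e)^\nu K^{-2}$. This is immediate if $\nu>K$, so suppose that $\nu\le K$. Given $\mathcal F_0$, the vector $(b_i)_{i\in G}$ is uniform on $K^\nu$ values. Fix an ordering of $G$.

- This ordering occurs whenever the $b_i$ increase strictly along it. There are $\binom K\nu\ge(K/\nu)^\nu$ such vectors.
- If it occurs and $b_i=b_j=b_k$, then the vector is nondecreasing along it and is determined by $\nu-2$ specified entries. There are at most $\binom{K+\nu-3}{\nu-2}\le(2K)^{\nu-2}/(\nu-2)!$ such vectors.

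The ratio of the second bound to the first is at most $2^{\nu-2}\nu^2e^\nu K^{-2}$, which proves the claim.

Let $E_G$ be the event that three covariates in $G$ lie in a single fine cube. We have shown that $|\Lambda_G-1|\le M^\nu K^{-2}\mathbf 1_{E_G}$ for an absolute constant $M$.

Given the membership of $G$, its covariates are i.i.d. with density proportional to $\psi_1$ on one coarse cube. Each fine cube then has probability at most $2^dN_2^{-d}$. Hence
$$\mathbb P(E_G\mid\nu)\le4^d\nu^3N_2^{-2d}.$$
The size $\nu$ is binomial with mean at most $n/(AN_1^d)\le L/8$, so each of its exponential moments is bounded uniformly in $n$. There are $AN_1^d\lesssim n$ groups with $R\ne0$.

Let $\mathrm{KL}$ be the Kullback–Leibler divergence of $P_1$ from $P_0$ for the observation of $\mathcal F$ and $(Y_{i2})_i$. Conditional independence of the groups gives
$$\mathrm{KL}=\sum_G\mathbb E\int\Lambda_G\log\Lambda_G\le\sum_G\mathbb E\int(\Lambda_G-1)^2\lesssim nK^{-4}N_2^{-2d}\le\gamma^{-(2d+4s)},$$
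with an implied constant that does not depend on $\gamma$.

*Step 4: arbitrary tests.* Given $\varphi$, take $H$ and $\varphi'$ from Fact 3. The laws $P_0^H,P_1^H$ belong to $\mathcal P$ and have the same $W$ as $P_0,P_1$, respectively. Pinsker's inequality, applied to $\varphi'$, gives
$$\mathbb E_{P_0^H}\varphi+\mathbb E_{P_1^H}(1-\varphi)\ge1-\sqrt{\mathrm{KL}/2}-2\delta .$$
The right side exceeds $\alpha$ when $\gamma$ is large and $\delta$ is small. Together with Step 2, this proves the theorem. ∎

## D Proof of Theorem 5

**Upper bound.** Now $ne_J\gtrsim\sqrt n$. The proof of Fact 1(a), applied to the whole grid sample, shows that with probability tending to one all windows of the grids $\mathcal Z_{j,Q}$ at level $\ell\le J$ have $F_j$-mass in $[e_\ell/4,2e_\ell]$. By (R), their mass is then in $[e_\ell/(4\kappa),2\kappa e_\ell]$ under every $F_j(\cdot|x)$ and every $F_{j,Q}$.

Thus Fact 1(a) and (8) hold with different constants. These are the only properties of the grids used to derive (9), (13) and (14). From (6) and (13) we also get $\|W-W_J\|\lesssim e_J\le\rho_n^R$.

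It remains to sum (9) over the levels. We have $J\beta_n=o(\epsilon_n^2)$ and
$$\sum_{\ell=1}^Jn^{-1/2}2^{\ell(d-3s)/4}\lesssim\begin{cases}n^{-1/2},&d<3s,\\ n^{-1/2}\log n,&d=3s,\\ n^{-2s/(d+s)},&d>3s.\end{cases}$$
The last case uses $2^J\asymp n^{2/(d+s)}$. We conclude as in Appendix B.

**Lower bound.** The two laws used in Appendix C for the term $n^{-1/2}$ belong to $\mathcal P^R$. For the other term we use the random-sign method (Ingster and Suslina, 2003), with one family of signs for the covariate and one for the response.

Let $N=\lceil n^{2/(d+s)}\rceil$ and $K=\lceil N^s\rceil$. Attach a sign $\xi_Q$ to each cube $Q$ of side $1/N$, and choose signs $\sigma_1,\dots,\sigma_K$. Put
$$h_\xi(x)=\xi_Q\,\psi(Nx)\quad(x\in Q),\qquad\phi_\sigma(y)=\sigma_{\lceil Ky\rceil}\sin(2\pi Ky).$$
For a small constant $\theta>0$, consider the densities on $[0,1]^{d+2}$ given by
$$f_{\xi,\sigma}(x,y)=1+\theta h_\xi(x)\big\{K^{-1}(1-2y_1)+\phi_\sigma(y_1)\omega(y_2)\big\}.$$
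Under each of them $(X,Y_2)$ is uniform, and
$$F_1(y|x)=y+\theta K^{-1}h_\xi(x)\,y(1-y).$$
Since $|h_\xi(x)-h_\xi(x')|\le4N^s|x-x'|^s$, all these laws belong to $\mathcal P^R$ when $\theta$ is small.

*Separation.* Let $\Phi_\sigma(y)=\int_0^y\phi_\sigma$ and $q=F_1^-(u_1|x)$. Then $\Delta(u|x)=\theta h_\xi(x)\Phi_\sigma(q)\Omega(u_2)$. We have
$$q-u_1=-\theta K^{-1}h_\xi(x)u_1(1-u_1)+O(\theta^2K^{-2}),$$
and $\phi_\sigma$ is $2\pi K$-Lipschitz. Hence, uniformly in all the variables,
$$\Phi_\sigma(q)=\Phi_\sigma(u_1)-\theta K^{-1}h_\xi(x)\,u_1(1-u_1)\phi_\sigma(u_1)+O(\theta^2/K).$$
Now $\int_0^1\Phi_\sigma\phi_\sigma=0$, and $i_K=\int_0^1v(1-v)\sin^2(2\pi Kv)\,dv$ tends to $1/12$. Therefore
$$\int\Delta(u|x)\phi_\sigma(u_1)\,du=-\frac{\theta^2}{4K}\big\{i_K\,\psi(Nx)^2+O(\theta)\big\}.$$
Multiply by $w_x$ and integrate over $x$. The left side then has $L^2$ norm at most $\|W\|$. By Fact 4, if $\theta$ is small enough and $n$ is large, it follows that
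$$\|W\|\gtrsim\theta^2/K\asymp\theta^2n^{-2s/(d+s)}$$
for every choice of signs.

*Indistinguishability.* For two choices of signs, let $\bar\xi$ be the average of the $N^d$ products $\xi_Q\xi'_Q$, and let $\bar\sigma$ be the average of the $K$ products $\sigma_k\sigma'_k$. Direct integration gives
$$\int f_{\xi,\sigma}f_{\xi',\sigma'}=1+\theta^2\Big(\int_{[0,1]^d}\psi^2\Big)\,\bar\xi\,\Big(\frac1{3K^2}+\frac{\bar\sigma}2\Big).$$
Draw all the signs independently and uniformly. Let $\chi^2$ be the chi-squared divergence of the resulting mixture of sample laws from the uniform sample law. We use $1+t\le e^t$, the bound $\mathbb Ee^{t\bar\xi}\le e^{t^2/(2N^d)}$, and $n^2\le N^dK$. They give
$$1+\chi^2\le\mathbb E\exp\Big\{\frac{n^2\theta^4}{2N^d}\Big(\frac1{3K^2}+\frac{\bar\sigma}2\Big)^2\Big\}\le e^{\theta^4}\,\mathbb Ee^{\theta^4K\bar\sigma^2}\le\frac{e^{\theta^4}}{\sqrt{1-2\theta^4}} .$$
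The last inequality holds because $\sqrt K\bar\sigma$ is sub-Gaussian with variance factor one.

The sum of the errors of any test between the uniform law and this mixture is at least $1-\sqrt{\chi^2}/2$, which exceeds $\alpha$ for small $\theta$. ∎
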